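# Optimal Error Bounds for a Lower Discount Factor under Sparse Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate dynamic programming is often run with a discount factor $\beta$ below the factor $\gamma$ that defines the objective. Petrik and Scherrer explained the success of this practice with a bound on the discount error for sparse rewards. We determine the optimal form of that bound, under a weaker assumption. It remains of the order of the horizon $H=1/(1-\gamma)$, and we show that sparsity alone does not favor a lower discount factor in their error model. We then bound the loss of the policy directly. If the agent can catch up whenever it is at most $L$ steps behind the schedule of rewards, the loss is $O(1+\min\{H,x^LH^2\})$ for every $x$ above an explicit number $x_\beta$. A matching lower bound shows that $x_\beta$ is exact. As a result, a fixed lower discount factor can keep the loss bounded over horizons exponential in $L$, while the true discount factor, at the same relative accuracy, can lose a constant fraction of the return.

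## 1 Introduction

The discount factor of a Markov decision process (MDP) defines the objective, but it is also a parameter of the solution algorithm. Petrik and Scherrer [11] observed that approximate value iteration scores about five times higher in Tetris with a discount factor near $0.86$ than without discounting. They split the loss into a discount error and an approximation error. Their main result [11, Theorem 10] bounds the discount error when rewards arrive at most once per $q$ steps on average. For fixed $\beta$, this bound is of order $H/q$, which is the order of the entire return.

Later work explains the benefit of a lower discount factor by estimation error [7] or by regularization [1]. Jiang, Singh and Tewari [8] bound the loss of exact planning in terms of the range of the value function and the influence of actions on transitions. Lefebvre and Durand [9] sharpen this bound and allow an approximation error $\epsilon/(1-\beta)$, which contributes $\epsilon H$ to the loss. With their structural parameters fixed, these bounds still grow linearly in $H$.

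In this paper, we obtain a loss that does not grow with $H$ over an exponentially long range, even when $\epsilon$ is a positive constant. We also determine the exponent of this range. The proof uses exponential drift arguments, which are classical in queueing theory [5, 6]. Building a Lyapunov function from a discounted value function is known in control theory [10, 12], where it gives stability for discount factors close enough to one. The new ingredient here is a Lyapunov function that gives the exact worst-case exponent at each $\beta$, independently of the number of states. This exponent deteriorates as $\beta\to1$.

Section 2 defines the framework. In Section 3 we find the exact discount error for sparse rewards and derive a global error bound that bypasses it. Section 4 evaluates the global bound when the agent can catch up. In Section 5 we prove the matching lower bound and characterize the best discount factor.

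## 2 Framework and Notations

**Definition 1.** An *MDP* is a tuple $(S,A,P,r,s_0)$ with finite sets of states and actions, a transition function $P$, a reward function $r:S\times A\to[0,1]$, and an initial state $s_0$. The rewards are *binary* if $r$ takes values in $\{0,1\}$.

A *path* is a sequence of states and actions from $s_0$ whose transitions have positive probability. Its rewards are $r_0,r_1,\dots$. Throughout, $0<\beta\le\gamma<1$ and $H=1/(1-\gamma)$. We write $v^\pi_\delta$ for the value of a policy $\pi$ at discount factor $\delta$, and $v_\delta$ for the optimal value.

Let $\pi$ be the stationary deterministic policy returned by an algorithm run with $\beta$. The *discount*, *approximation* and *global* errors are
$$e_d=v_\gamma(s_0)-v_\beta(s_0),\qquad e_a=\|v_\beta-v_\beta^\pi\|_\infty,\qquad e=v_\gamma(s_0)-v_\gamma^\pi(s_0).$$
The analysis in [11] rests on the inequality $e\le e_d+e_a$.

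We call $\pi$ *$\epsilon$-accurate* if $e_a\le\epsilon/(1-\beta)$. This is the error model of [11, Section 5]. Approximate value and policy iteration with sup-norm error $\xi$ per iteration satisfy $\limsup e_a\le2\beta\xi/(1-\beta)^2$ [2]. As there are finitely many policies, their policies are eventually $\epsilon$-accurate with $\epsilon=2\beta\xi/(1-\beta)$. Our bounds hold for each pair $(\beta,\epsilon)$. When comparing discount factors, we keep $\epsilon$ fixed.

**Assumption 2** (Sparse rewards). There are real numbers $q\ge1$ and $b\ge0$ such that every path satisfies $\sum_{i=0}^m r_i\le(m+b)/q$ for all $m\ge0$.

Assumption 8 of [11] is the case of binary rewards, integer $q$ and $b=0$. It forces $r_0=0$, so it cannot hold from every state unless all rewards vanish. This is why we fix an initial state.

As in the burstiness constraints of network calculus [4], we keep track of the unused allowance. The *backlog* of a path is
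$$\ell_t=b+t-q\sum_{i<t}r_i,\qquad\text{so that}\qquad \ell_{t+1}=\ell_t+1-qr_t .$$
Assumption 2 says that $qr_t\le\ell_t$ for all $t$. In particular $0\le\ell_t\le b+t$. Summation by parts gives, for every policy,
$$q\,v_\gamma^\pi(s_0)=H+b-(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbf E^\pi[\ell_t]. \tag{1}$$
Hence $v_\gamma(s_0)\le(H+b)/q$.

## 3 Error Bounds

We begin with the discount error. Fix an integer $k\ge0$ and set $w(t)=(\gamma^t-\beta^t)\mathbf 1\{t\ge k\}$, with $w(\infty)=0$. Let $n$ be an integer that maximizes $w$. As in [11], the rewards before step $k$ may be treated separately, through
$$\rho_k=\mathbf E\sum_{t<k}(\gamma^t-\beta^t)r_t,$$
where the expectation is under a $\gamma$-optimal policy. Note that $\rho_0=0$.

**Theorem 3.** *Suppose that the rewards are binary and Assumption 2 holds. Let $g\in[1,q]$ be an integer such that the rewards on every path are at least $g$ steps apart ($g=1$ is always allowed). Then*
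$$e_d\le\rho_k+D_k,\qquad D_k=\max_{a\in\{0,\dots,n\}}\ \sum_{j\ge1}w\big(\max\{a+(j-1)g,\ \lceil jq-b\rceil\}\big).$$
*For all values of the parameters, $D_k$ is the supremum of $e_d$ over such MDPs with no reward before step $k$. It therefore cannot be replaced by a smaller number.*

*Proof.* Let $\pi^*$ be $\gamma$-optimal. Let $t_1<t_2<\cdots$ be its reward times, padded with $\infty$ if there are finitely many. Since $v_\beta\ge v_\beta^{\pi^*}$, we have $e_d\le\rho_k+\mathbf E\sum_jw(t_j)$. The hypotheses say that $t_j\ge\lceil jq-b\rceil$ and $t_{j+1}\ge t_j+g$.

The increments of $\gamma^t-\beta^t$ are $\beta^t(1-\beta)-\gamma^t(1-\gamma)$. They change sign at most once, from positive to negative. So $w$ is nondecreasing up to $n$ and nonincreasing from $n$ on.

Fix a path and let $i$ be the number of $t_j\le n$. If $i=0$, set $a=n$. Otherwise set $a=\max\{t_i,n-g\}-(i-1)g$. The spacing condition and $t_{i+1}>n$ give
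$$t_j\le a+(j-1)g\le n\quad(j\le i),\qquad n\le a+(j-1)g\le t_j\quad(j>i).$$
In particular $0\le a\le n$. Since $\lceil jq-b\rceil\le t_j$, the time $t_j^a=\max\{a+(j-1)g,\lceil jq-b\rceil\}$ also lies between $t_j$ and $n$. Thus $w(t_j)\le w(t_j^a)$ for all $j$, which proves the bound.

Conversely, the times $t^a_j$ satisfy both constraints, because $g\le\lfloor q\rfloor$. Take a maximizing $a$ and a finite deterministic chain that pays exactly at the times $t_j^a\in[k,M]$. Its discount error tends to $D_k$ as $M\to\infty$. $\square$

*Remark* 4. If $q$ is an integer and the rewards are at least $q$ steps apart from every initial state, then $b=g=q$ and $k=0$ give the optimal bound
$$\|v_\gamma-v_\beta\|_\infty\le\max_{a\in\{0,1,\dots\}}\left(\frac{\gamma^a}{1-\gamma^q}-\frac{\beta^a}{1-\beta^q}\right).$$
For $q=1$ this is Theorem 2 of [11].

Theorem 10 of [11] requires $\beta\le\gamma-\phi$ and uses one particular cutoff $k$. It has the discounted sum $\rho$ of the early rewards in place of $\rho_k$, and $\gamma^k\big[(1-\gamma^q)^{-1}-(1-\beta^q)^{-1}\big]$ in place of $D_k$. If $\rho$ is computed from the initial state, that constant needs a correction, since the last step of its proof replaces $\beta^k$ by $\gamma^k$. For example, take $\gamma=0.99$, $\beta=0.89$, $\phi=0.1$ and $q=2$, so that the cutoff is about $43.25$. Rewards at steps $44,46,\dots$ give $\rho=0$ and $e_d\approx32.3$, against a stated bound of about $29.4$.

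Taking $a=0$ shows that $D_0\ge H/q-O(1)$ as $\gamma\to1$. So no bound on $e_d$ can certify more than a vanishing fraction of the maximal return at fixed $\beta$. The next statement shows that the obstacle is the assumption itself.

**Proposition 5.** *Let $q$ be an integer, $b=0$ and $\epsilon\ge0$. The worst global error of an $\epsilon$-accurate policy, over MDPs with binary rewards satisfying Assumption 2, is minimized at $\beta=\gamma$.*

*Proof.* Let $V_\delta=\delta^q/(1-\delta^q)$. At $\beta=\gamma$ we have $e\le\min\{\epsilon H,V_\gamma\}$.

For any $\beta$, give $s_0$ two actions. The first enters a cycle that pays at steps $q,2q,\dots$. The second enters this cycle with probability $1-p$ and otherwise never pays, where $p=\min\{1,\epsilon H/V_\gamma\}$. The quantity $(1-\delta)V_\delta=1/(\delta^{-1}+\dots+\delta^{-q})$ increases with $\delta$. Hence the second action has $e_a=pV_\beta\le\epsilon/(1-\beta)$, and $e=\min\{\epsilon H,V_\gamma\}$. $\square$

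### 3.1 One-Step Bound

We now use more information about the problem, namely a lower bound $\nu\in(0,1)$ on the normalized value $(1-\beta)v_\beta^\pi$. A policy with such a value cannot go without rewards for long, except with small probability.

Let $q>1$ and $\kappa=\nu/(\beta(1-\nu))$. We call $x\in(0,1)$ *admissible for $\nu$* if either of the following holds:

1. the rewards are binary and $1-x<\kappa\min\{1-\beta,\ 1-x^{q-1}\}$;
2. $q\nu>1$ and $x>\exp(-\kappa(1-\beta))$.

The second case allows arbitrary rewards in $[0,1]$.

**Lemma 6.** *If $x$ is admissible for $\nu$, there are $c>1$ and $\theta\in(0,1)$, depending only on $\beta,q,\nu,x$, such that*
$$x^{qr-1}(c-y')\le\theta\,(c-y)$$
*for every reward value $r$ and all $y,y'\in[\nu,1]$ with $y=(1-\beta)r+\beta y'$.*

*Proof.* In the first case, choose $\zeta$ with $(1-x)/\kappa<\zeta<\min\{1-\beta,1-x^{q-1}\}$. Set $c=\nu+(1-\beta)(1-\nu)/\zeta>1$. For $r=0$ and $r=1$ respectively,
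$$\frac{c-y'}{c-y}=1-\frac{(1-\beta)y}{\beta(c-y)}\le1-\kappa\zeta,\qquad \frac{c-y}{c-y'}=1-\frac{(1-\beta)(1-y')}{c-y'}\ge1-\zeta .$$
Here we used that $y/(c-y)$ increases in $y$ and that $(1-y')/(c-y')$ decreases in $y'$. So we can take $\theta=\max\{(1-\kappa\zeta)/x,\ x^{q-1}/(1-\zeta)\}<1$.

In the second case, write $h=(1-\beta)/\beta$ and $x=\exp(-h\alpha)$, so that $0<\alpha<\nu/(1-\nu)$. Since $q\nu>1$, there is $c>1$ with $(1-\nu)/(q-1)<\alpha(c-\nu)<\nu$. The inequality
$$r-y<\alpha(c-y)(qr-1)$$
then holds at the four corners of $[0,1]\times[\nu,1]$. Both sides are affine in each variable, so it holds on the whole rectangle. Therefore
$$c-y'=c-y+h(r-y)<(c-y)\big(1+h\alpha(qr-1)\big)\le(c-y)\,x^{1-qr}.$$
Compactness gives $\theta<1$. $\square$

### 3.2 Global Error Bound

The next theorem does not involve the discount error. It needs the lower bound on the value only in a band of backlogs. Above the band anything may happen, including the end of all rewards.

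**Theorem 7.** *Let Assumption 2 hold with $q>1$, and let $b\le L_0\le L_1$. Suppose that, almost surely under $\pi$, we have $(1-\beta)v_\beta^\pi(s_t)\ge\nu$ whenever $L_0\le\ell_t\le L_1$. Let $x$ be admissible for $\nu$, and set $K=c/((c-1)(1-\theta))$ with $c,\theta$ from Lemma 6. Then*
$$q\,e\le H+b-q\,v_\gamma^\pi(s_0)\le L_0+q+1+\frac{\log(1+K)}{\log(1/x)}+2K\,H^2\,x^{L_1-L_0-q-2}.$$

*Proof.* The first inequality follows from (1). For the second, let $\Lambda=L_0+q+1$ and define
$$y_t=(1-\beta)v_\beta^\pi(s_t),\qquad G_t=x^{\Lambda-\ell_t}(c-y_t),\qquad T=\inf\{t:\ell_t>L_1-1\}.$$
Let $\mathbf E_t$ denote expectation given the path up to step $t$. The Bellman equation reads $y_t=(1-\beta)r_t+\beta\,\mathbf E_t[y_{t+1}]$.

Suppose $T>t$. If $\ell_t\ge\Lambda-1$, both $\ell_t$ and $\ell_{t+1}$ lie in $[L_0,L_1]$. Lemma 6 with $y'=\mathbf E_t[y_{t+1}]$ then gives $\mathbf E_t[G_{t+1}]\le\theta G_t$. If $\ell_t<\Lambda-1$, then $\ell_{t+1}<\Lambda$ and $G_{t+1}\le c$.

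Thus $M_t=\mathbf E[G_t\mathbf 1\{T\ge t\}]$ satisfies $M_0\le c$ and $M_{t+1}\le\theta M_t+c$. It follows that $M_t\le c/(1-\theta)$. Since $c-y_t\ge c-1$,
$$\mathbf E\big[x^{\Lambda-\ell_t}\mathbf 1\{T\ge t\}\big]\le K\qquad\text{for all }t. \tag{2}$$

We use (2) twice. First, $\ell_T>L_1-1$ gives $\Pr(T=t)\le Kx^{L_1-\Lambda-1}$. Second, the variable $Z_t=(\ell_t-\Lambda)_+\mathbf 1\{T\ge t\}$ satisfies $\mathbf E[x^{-Z_t}]\le1+K$. By Jensen's inequality, $\mathbf E[Z_t]\le\log(1+K)/\log(1/x)$.

Because $\ell_t\le b+t$, we have $\ell_t\le\Lambda+Z_t+t\,\mathbf 1\{T<t\}$. Hence
$$\mathbf E[\ell_t]\le\Lambda+\frac{\log(1+K)}{\log(1/x)}+t^2Kx^{L_1-\Lambda-1}.$$
Substitute this in (1) and use $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}t^2=(1+\gamma)H^2\le2H^2$. $\square$

## 4 Recoverable Rewards

In this section, we derive the hypothesis of Theorem 7 from a property of the MDP that involves neither a discount factor nor the computed policy. A unit reward is possible only when the backlog is at least $q$. We ask that one can then be obtained soon, unless the backlog is too large.

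**Assumption 8** (Recoverable rewards). The rewards are binary, and there are $\tau\in(1,q)$ and $L\ge0$ with the following property. Whenever a path reaches a state $s$ with backlog in $[q,L]$, some policy started in $s$ has $\mathbf E[\sigma]\le\tau$. Here $\sigma$ is the number of steps up to and including the first reward.

For $L<q$ the property is vacuous, so $L$ is an additional parameter of the sparse problems in [11]. As an example, consider a server that receives a job every $q$ steps, earns one unit per completed job, and shuts down permanently when its backlog exceeds $L$. It may have arbitrary internal states and controls, provided that a waiting job can always be completed in mean time at most $\tau$.

**Lemma 9.** *Under Assumptions 2 and 8, let $u=\beta^{\tau-1}/(1-\beta^\tau)$ and let $d\ge1$ be an integer. If a path reaches $s$ with backlog in $[(d+1)q,\ L-d]$, then $v_\beta(s)\ge(1-\beta^d)u$.*

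*Proof.* The backlog stays in $[q,L]$ during the next $d$ steps. Run a policy from Assumption 8 until it earns a reward, then another, and so on. Let $S_j$ be the total duration of the first $j$ runs, and stop at the first $J$ with $S_J\ge d$. Note that $J\le d$.

By Jensen's inequality, the duration $\sigma$ of each run satisfies, conditionally on the past,
$$\mathbf E[\beta^{\sigma-1}+\beta^\sigma u]\ge\beta^{\tau-1}+\beta^\tau u=u.$$
So $\sum_{i=1}^j\beta^{S_i-1}+\beta^{S_j}u$, stopped at $J$, is a submartingale that starts at $u$. Therefore $v_\beta(s)\ge\mathbf E\sum_{i=1}^J\beta^{S_i-1}\ge u-\beta^du$. $\square$

The exponent in our main bound is given by
$$\nu_\beta=\Big(\frac{(1-\beta)\beta^{\tau-1}}{1-\beta^\tau}-\epsilon\Big)_+,\qquad\kappa_\beta=\frac{\nu_\beta}{\beta(1-\nu_\beta)},$$
$$x_\beta=\inf\big\{x\in(0,1):\ 1-x<\kappa_\beta\min\{1-\beta,\ 1-x^{q-1}\}\big\}, \tag{3}$$
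with $x_\beta=1$ if the set is empty.

**Theorem 10.** *For every $x\in(x_\beta,1)$ there is a constant $C=C(\beta,\epsilon,\tau,q,b,x)$ such that, in every MDP satisfying Assumptions 2 and 8, every $\epsilon$-accurate policy has*
$$e\le C\big(1+\min\{H,\ x^LH^2\}\big).$$
*The constant does not depend on $\gamma$, on $L$, or on the numbers of states and actions.*

*Proof.* Choose $x'\le x$ in the set in (3). The inequality in (3) is strict. So for a large enough integer $d$, we have $(d+1)q\ge b$ and $x'$ is admissible for $\nu=\nu_\beta-\beta^d>0$.

Let $L_0=(d+1)q$ and $L_1=L-d$. Lemma 9, the inequality $(1-\beta)u\le1$ and $\epsilon$-accuracy give $(1-\beta)v_\beta^\pi(s_t)\ge\nu$ whenever $\ell_t\in[L_0,L_1]$. If $L_0\le L_1$, Theorem 7 yields $e\le C(1+x^LH^2)$.

We always have $e\le(H+b)/q$. This gives the other term of the minimum. It also covers the case $L_1<L_0$, in which $x^L\ge x^{L_0+d}$. $\square$

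Thus the loss is at most $2C$ for all horizons up to $x^{-L/2}$, whereas the bound of [11] is of order $H/q$.

The proof in fact bounds $(H+b)/q-v^\pi_\gamma(s_0)$, so it also applies to undiscounted scores. For large $L$, taking $H=x^{-L}/(2qC)$ shows that the expected total reward of $\pi$ is at least $x^{-L}/(4q^2C)-C$.

## 5 Bound Tightness

We show in this section that neither the base $x_\beta$ nor the power $H^2$ in Theorem 10 can be improved. Throughout, $b=0$ and $3\le\tau<q$ are integers. Then
$$\kappa_\beta\le\frac{\beta^{\tau-2}}{1+\beta+\dots+\beta^{\tau-2}}<\frac12 . \tag{4}$$
The construction offers a choice between steady rewards and a gamble. Gambling by discounted optimal policies near a catastrophic state is also studied in [3].

**Theorem 11.** *Fix $\beta$, $\epsilon\ge0$ and $x\in(0,x_\beta)$. There is a constant $C$ with the following property. For every sufficiently large integer $L$, some MDP satisfying Assumptions 2 and 8 has an $\epsilon$-accurate policy with*
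$$e\ge\frac1{4q}\min\{H,\ x^LH^2\}-C\qquad\text{for all }\gamma\in[\beta,1).$$

*Proof.* Write $\nu=\nu_\beta$ and $\kappa=\kappa_\beta$.

*Step 1: a random walk.* For $j\ge1$, let $p_j=\kappa(1-\beta)/(1-\beta^j)<1/2$. Consider the walk from $0$ that moves by $+1$ with probability $1-p_j$ and by $1-j(q-1)$ otherwise. Let $z_j$ be the probability that it ever reaches $+1$. The walk rises one level at a time, so conditioning on its first move gives
$$z_j=1-p_j+p_jz_j^{\,j(q-1)}.$$

We claim that $z_j>x$ for some $j$. If $x<1-\kappa(1-\beta)$, then $z_j\ge1-p_j>x$ for large $j$. Otherwise take $z\in(x,x_\beta)$. Then $1-z<\kappa(1-\beta)$, so (3) forces $\kappa(1+z+\dots+z^{q-2})\le1$. Since $p_1=\kappa$, either $z_1=1$ or $\kappa(1+z_1+\dots+z_1^{q-2})=1$. In both cases $z_1\ge z>x$.

Fix such a $j$ and a number $x'\in(x,z_j)$. Fix $N$ such that the walk reaches $+1$ within $N$ moves with probability at least $x'$.

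*Step 2: the MDP.* Let $Y=1-\beta^j+\beta^j\nu>\nu$. The definition of $p_j$ gives
$$(1-p_j)\nu+p_jY=\nu/\beta, \tag{5}$$
so $p^*=\nu/(\beta Y)<1$. Set
$$\eta=\beta(1-\beta)(1-\nu)(\tfrac12-\kappa)>0,\qquad m_0=\lceil q+q/\eta\rceil,\qquad m=m_0+jq,\qquad m_1=m+Njq,$$
and let $L\ge m_1$.

There is one absorbing state, *dead*, with reward $0$. Every other state consists of a mode and the current backlog $\ell$. The initial state is (idle, $0$), and we keep only the reachable states. The modes are as follows.

- *Run $i$*, for $1\le i\le j$, pays $1$ and moves to run $i-1$. Run $0$ means idle.
- *Safe $i$*, for $2\le i\le\tau$, pays $0$ and moves to safe $i-1$.
- *Safe $1$* pays $1$ and moves to safe $\tau$ if $\ell\ge q$. Otherwise it pays $0$ and stays in safe $1$.
- *Idle* pays $0$. If $\ell\ge m$, an action *commit* moves to safe $\tau-1$. The *default* action is given in the table.

| Backlog | Next mode under the default action |
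|---|---|
| $\ell<q$ | idle |
| $q\le\ell<m$ | run $1$ with probability $1/2$, otherwise idle |
| $m\le\ell<L$ | run $j$ with probability $p_j$, otherwise idle |
| $\ell=L$ | run $j$ with probability $p^*$, otherwise dead |

Rewards are paid only when $\ell\ge q$, so Assumption 2 holds. After a commit at backlog $\ell$, the backlog never exceeds $\ell+\tau$, because $\tau<q$. Hence the MDP is finite.

For Assumption 8, consider a state with backlog in $[q,L]$. It is not dead. From a run state, a safe state, or an idle state with $\ell\ge m$, a reward can be obtained surely within $\tau$ steps. From an idle state with $q\le\ell<m$, downward induction on $\ell$ gives $\mathbf E[\sigma]\le1+\frac12+\frac\tau2\le\tau$.

*Step 3: the policy $\pi$ that never commits is $\epsilon$-accurate.* Let $F(\ell)=\nu-(1-\beta)v_\beta^\pi(\text{idle},\ell)$ and $\ell^-=\ell+1-j(q-1)$. The Bellman equation and (5) give
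$$F(\ell)=\begin{cases}\frac\beta2F(\ell+1)+\frac{\beta^2}2F(\ell+2-q)-\eta,&q\le\ell<m,\\[2pt] \beta(1-p_j)F(\ell+1)+\beta^{j+1}p_jF(\ell^-),&m\le\ell<L,\\[2pt] \beta^{j+1}p^*F(\ell^-),&\ell=L.\end{cases}$$
Let $\psi(\ell)=\eta(m_0-\ell)_+/q$. Suppose that $\Delta=\max(F-\psi)$ is positive and is attained at $\ell$.

- The case $\ell<q$ is impossible, since there $F\le1\le\psi$.
- If $q\le\ell<m$, then $\psi\le\psi(\ell)+\eta$ at both arguments on the right. So $F(\ell)\le\beta\Delta+\psi(\ell)$.
- If $\ell\ge m$, then $\psi$ vanishes at every argument. So $F(\ell)\le\beta\Delta$.

Thus $\Delta\le\beta\Delta$, a contradiction. Therefore $F\le\psi$, and $v_\beta^\pi(\text{idle},\ell)\ge\nu/(1-\beta)$ for $\ell\ge m$.

Committing has value at most $\beta^{\tau-1}/(1-\beta^\tau)\le(\nu+\epsilon)/(1-\beta)$. Consider the function equal to $v_\beta^\pi$ on safe states and to $v_\beta^\pi+\epsilon/(1-\beta)$ elsewhere. It dominates its own Bellman update for every action, so it dominates $v_\beta$. Hence $\pi$ is $\epsilon$-accurate.

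*Step 4: the loss.* Under $\pi$, a run returns to idle within $j$ steps. From an idle state below $m_1$, the state (idle, $m_1$) is reached within $m_1$ steps with probability at least $2^{-m_1}$.

From (idle, $\ell$) with $m_1\le\ell<L$, the successive idle backlogs follow the walk of Step 1 for $N$ moves or until they reach $\ell+1$. So (idle, $\ell+1$) is reached within $N(j+1)$ steps with probability at least $x'$.

Consequently, from any idle or run state, the dead state is reached within $n_L$ steps with probability at least $\delta_L$, where
$$n_L=j+m_1+N(j+1)L+1,\qquad\delta_L=2^{-m_1}(1-p^*)(x')^L .$$
The time $T$ at which the dead state is entered therefore satisfies
$$\mathbf E[\gamma^T]\ge\sum_{i\ge1}\delta_L(1-\delta_L)^{i-1}\gamma^{in_L}\ge\frac{\delta_L\gamma^{n_L}}{\delta_L+n_L/H}. \tag{6}$$

Under $\pi$ we have $\ell_t\ge(t-T)_+$. The policy that commits at the first opportunity has $\ell_t\le m+\tau$. Applying (1) to both policies gives
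$$q\,e\ge H\,\mathbf E[\gamma^T]-m-\tau .$$

Take $C=(m+\tau)/q\ge1$, and take $L$ so large that $\delta_L/n_L\ge x^L$ and $4n_L^2x^L\le1$. If $H<2n_L$, then $x^LH^2\le1$ and the claim follows from $e\ge0$. Otherwise $\gamma^{n_L}\ge1/2$, and (6) gives $\mathbf E[\gamma^T]\ge\frac14\min\{1,x^LH\}$. $\square$

In Theorem 11, $\beta$ is fixed while $L$ grows. For the true discount factor we need a bound that is uniform in $\gamma$.

**Proposition 12.** *Let $\beta=\gamma$ and let $L\ge q$ be an integer. Some MDP satisfying Assumptions 2 and 8 has an $\epsilon$-accurate policy with*
$$e\ge\min\{\epsilon,1/q\}\,H-(2L+1)/q-2 .$$

*Proof.* Let $p=\min\{1,q\epsilon\}-(2L+1)/H$. If $p\le0$, the claim is trivial. Otherwise use the idle, safe and dead states above, with commit available for all $\ell\ge q$. The default action stays idle if $\ell<L$. At $\ell=L$ it moves to dead with probability $p$ and to safe $1$ otherwise. Both assumptions hold.

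Let $\pi$ always take the default action. Consecutive rewards in the safe modes are at most $q$ steps apart, so safe $1$ has value at least $H/q$ when $\ell\ge q$. Using $\gamma^iH\ge H-i$ and (1), every idle state satisfies
$$q\,v_\gamma^\pi\ge(1-p)H-L-1,\qquad q\,v_\gamma\le H+L .$$
No choice remains in the other states. Hence $e_a\le(pH+2L+1)/q\le\epsilon H$.

Finally, $q\,v_\gamma^\pi(s_0)\le(1-p)H$, while committing at $\ell=q$ shows that $q\,v_\gamma(s_0)\ge H-2q$. So $e\ge pH/q-2$. $\square$

We can now compare discount factors by their actual worst-case loss. Let $W(\beta)$ be the supremum of $e$ over MDPs satisfying Assumptions 2 and 8 and over $\epsilon$-accurate policies.

**Corollary 13.** *Let $0\le\epsilon<1/\tau-1/q$. The function $\beta\mapsto x_\beta$ tends to $1$ at both ends of $(0,1)$, and it attains a minimum $x_{\beta^*}<1$ at some $\beta^*$ that depends only on $\epsilon,\tau,q$. Moreover, let $H=\lambda^L$ with $\lambda>1$ fixed and $L\to\infty$ through the integers.*

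1. *For fixed $\beta$, we have $W(\beta)/H\to0$ if $\lambda<1/x_\beta$, and $\liminf W(\beta)/H\ge1/(4q)$ if $\lambda>1/x_\beta$.*
2. *If $\lambda<x_{\beta^*}^{-1/2}$, then $W(\beta^*)=O(1)$, whereas $W(\gamma)\ge\min\{\epsilon,1/q\}H-O(\log H)$.*

*Proof.* By (3), $x_\beta=\max\{1-\kappa_\beta(1-\beta),\ z(\kappa_\beta)\}$. Here $z(\kappa)$ is the root in $(0,1)$ of $\kappa(1+z+\dots+z^{q-2})=1$ if $\kappa(q-1)>1$, and $z(\kappa)=1$ otherwise. This expression is continuous in $\beta$. By (4), $\kappa_\beta(1-\beta)\to0$ at both ends of $(0,1)$, so $x_\beta\to1$ there.

As $\beta\to1$, we have $\nu_\beta\to1/\tau-\epsilon>1/q$. Hence $\kappa_\beta(q-1)>1$ and $x_\beta<1$ for $\beta$ near one. The minimum is therefore interior and below $1$. The two claims follow from Theorem 10, Theorem 11 and Proposition 12, with $x$ close to $x_\beta$ or $x_{\beta^*}$. $\square$

For example, let $\tau=3$, $q\ge6$ and $\epsilon=0$. Then $x_\beta\ge1-\beta(1-\beta)/(1+\beta)$, and the right side is smallest at $\beta=\sqrt2-1$. Equality holds there, because $(2\sqrt2-2)^{q-1}\le\sqrt2-1$. Thus $\beta^*=\sqrt2-1$ and $x_{\beta^*}=2\sqrt2-2\approx0.828$, while $x_{0.99}>0.995$. For large $L$, the lower discount factor is reliable over exponentially longer horizons, even with exact planning.

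## 6 Conclusion and Future Work

We determined the exact discount error for sparse rewards and showed that it is too large to justify a lower discount factor. Bounding the backlog instead gives a loss that stays constant over exponentially long horizons, provided that the agent can catch up. The exponent is exact. It is optimized by an interior discount factor that does not depend on the true horizon.

The exponential improvement uses more than sparsity, and Proposition 5 shows that it must. We do not claim that Tetris satisfies Assumption 8, since a game can be lost with few occupied cells. Covering it would require a version of Theorem 7 in which the lower bound on the value may fail on rarely visited states. Our lower bounds are proved for integers $3\le\tau<q$, and we leave open the behavior at the critical value $x=x_\beta$.
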